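# The Communication Cost of Multi-tier Locally Private Count Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-tier local differential privacy, a user reports one categorical value to several analysts under different budgets, and each coalition is held to its largest budget. Wang et al. gave two mechanisms for this task. One has nearly optimal variance but reports of length linear in the domain size $d$. The other has short reports but loses a constant factor in variance. We determine the trade-off between the two costs.

We consider unbiased estimation with public shared randomness, budgets up to $\epsilon\ge1$, a sufficiently small $\eta>0$, and $d\ge10e^\epsilon/\eta$. Staying within a factor $1+\eta$ of the single-tier variance at every tier of every budget list takes $\epsilon\log_2e+\Theta(\Psi)$ bits per report. The overhead $\Psi$ equals $e^\epsilon/\sqrt\eta$ when $e^\epsilon\le1/\sqrt\eta$, and then rises from $1/\eta$ to $\eta^{-1}\log(1/\eta)$ as $\epsilon$ grows. A single tier needs an overhead of only $O(\log(1/\eta))$. The upper bound is a new hashing mechanism, and the lower bound covers all collusion-resistant mechanisms in this model.

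## 1 Introduction

A mobile device often answers the same count query for several services, each trusted with a different budget of local differential privacy (LDP). The services may pool their reports. Wang et al. [1] therefore ask that any set of reports satisfy LDP at its largest budget, and that each report be almost as accurate as the best single-tier report. For a value in $[d]$, they propose two mechanisms.

- *Multi-tier Subset.* Its variance is at most $171/11$ times the single-tier optimum. For budgets in a fixed compact subinterval of $(0,\infty)$, its templates are $O(1/d)$ apart and the factor is $1+O(1/d)$. Its reports then take $\Theta(d)$ bits.
- *Multi-tier local hash.* Its reports take about $\epsilon\log_2e$ bits. Its hash ranges are powers of two, so the variance factor stays bounded away from $1$.

With one tier, no such choice is needed: the Subset mechanism can be compressed almost losslessly to $O(\epsilon)$ bits with shared randomness [6], and its exact variance is attainable with about $2\log_2d$ bits [7]. It is natural to expect the same for many tiers. The difficulty is that a short report must now also be compatible with nearly optimal reports at all smaller budgets. We show that this requirement has a large cost, and we find its order.

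Our contributions are as follows. All concern unbiased estimators and public shared randomness.

- *A tight trade-off.* For $\epsilon\ge1$, small $\eta$ and $d\ge10e^\epsilon/\eta$, we determine the optimal overhead above $\epsilon\log_2e$ bits up to an absolute constant (Theorem 3.4). At fixed $\epsilon$ it is $\Theta(\eta^{-1/2})$, exponentially more than for one tier.
- *A mechanism with short reports.* It maintains a set of hash prefixes that split and are deleted as the budget grows. The survivors share most of their ancestry, so the set has a short description. At fixed $\epsilon$ it attains the factor $1+O(1/d)$ with $O(\sqrt d)$ bits.
- *Lower bounds for all mechanisms.* At fixed $\epsilon$ and on worst-case lists, $\Omega(\sqrt d)$ bits are necessary for that factor, and $O(\log d)$-bit reports lose a factor $1+\Omega(1/\log^2d)$.

Section 2 gives preliminaries and Section 3 states the problem and main theorem. Section 4 presents the mechanism and Section 5 the lower bounds. Sections 6 and 7 discuss related works and conclude. Proofs are in the appendices.

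## 2 Preliminaries

**Notations.** On a finite set, $\langle\cdot,\cdot\rangle$, $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to the uniform probability measure, and $|A|$ is the measure of a subset $A$. A *density* is a function $\pi\ge0$ with mean $1$. We write $\pi(A)=\langle\pi,1_A\rangle$. Implicit constants are absolute unless stated otherwise. For a budget $t>0$, put
$$\rho=e^t,\qquad w^*(t)=\frac{\rho-1}{2\rho},\qquad \chi^*(t)=\frac{(\rho-1)^2}{4\rho},\qquad \omega(t,f)=\frac{(\rho-1)f}{1+(\rho-1)f}.$$

### 2.1 Local Differential Privacy

A mechanism may use a public seed $W$ independent of its input $x\in[d]$. Its report is $t$-LDP if, for every value of $W$, the probability of each output event changes by a factor of at most $e^t$ between inputs.

The Subset mechanism [2, 3] outputs a $k$-subset of $[d]$, giving weight $\rho$ to subsets containing $x$ and weight $1$ to the others. Its unbiased estimate of the one-hot vector $e_x$ has mean squared error (MSE)
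$$V(t,k)=\frac{(d-1)\big(k-d+(d-k)^2+2\rho(d-k)k+\rho^2(k-1)k\big)}{(\rho-1)^2(d-k)k}.$$
As in [1], the single-tier benchmark is $V^*(t)=\min_kV(t,k)$.

### 2.2 Posterior Densities

Draw the input uniformly, and let $\pi$ be its posterior density given the seed and a $t$-LDP report. Then $\max\pi\le\rho\min\pi$. For any density with this property, define
$$\lambda=\min\pi,\quad w=1-\lambda,\quad \mu=\pi-\lambda,\quad g=(\rho-1)\lambda,\quad z=\mu/g\in[0,1],\quad \sigma=\rho\lambda^2\langle z,1-z\rangle .$$
Thus $\sigma$ measures how far $\pi$ is from taking only its two extreme values.

**Lemma 2.1 (Deficit identity).** $\;1-\|\pi-1\|_2^2/\chi^*(t)=(w/w^*(t)-1)^2+4\sigma$.

We call $\mathbb E\|\pi-1\|_2^2/\chi^*(t)\in[0,1]$ the *efficiency* of the report.

**Lemma 2.2 (Efficiency and error).** We have $V^*(t)\ge(d-2-\rho)/\chi^*(t)$. Suppose $0<\eta<1/5$ and $d\ge\rho/\sqrt\eta$. If a $t$-LDP report admits an unbiased estimator with MSE at most $(1+\eta)V^*(t)$ on every input, then its efficiency is at least $1-5\eta$.

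Both lemmas are proved in Appendix A. They are forms of the usual $\chi^2$ calculation for this problem (see [3, 7]).

## 3 Problem Formulation

Given a finite list $L$ of budgets, a mechanism produces one report $r_t$ for each $t\in L$. The first two definitions specialize those of [1].

**Definition 3.1 (Collusion resistance).** For every nonempty $I\subseteq L$, the tuple $(r_t)_{t\in I}$ is $(\max I)$-LDP. The property is *advanced* if that tuple can be generated from $(W,r_{\max I})$ without the input.

**Definition 3.2 ($\alpha$-utility match).** For each $t\in L$, some estimator computed from $(W,r_t)$ is unbiased for $e_x$ and has MSE at most $\alpha V^*(t)$ for every $x$. Expectations include the seed.

**Definition 3.3 (Report length).** Let $b^*(\epsilon,\eta,d)$ be the least $b$ such that every finite $L\subset(0,\epsilon]$ admits a collusion-resistant mechanism with a $(1+\eta)$-utility match in which each report takes at most $2^b$ values. The seed is not charged.

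Put $t_\eta=\frac12\ln(1/\eta)$ and
$$\Psi(t,\eta)=\begin{cases}e^t/\sqrt\eta,& t\le t_\eta,\\[2pt] \eta^{-1}\ln\big(e+\min\{t-t_\eta,\ 1/\eta\}\big),& t>t_\eta.\end{cases}$$
This function is nondecreasing in $t$. Scaling $\eta$ by a constant changes it by at most a constant factor.

**Theorem 3.4 (Optimal report length).** There is an absolute $\eta_0>0$ such that, for $0<\eta\le\eta_0$, $\epsilon\ge1$ and $d\ge10e^\epsilon/\eta$,
$$b^*(\epsilon,\eta,d)=\epsilon\log_2e+\Theta\big(\Psi(\epsilon,\eta)\big).$$
The lower bound needs only $d\ge e^\epsilon/\sqrt\eta$, and it holds even if only the top report is limited in length.

**Remark 3.5.** For one budget $\epsilon$, an overhead of $O(\log(1/\eta))$ suffices. Hash into a cycle of length $\lfloor(e^\epsilon+1)k\rfloor$ with $k=\Theta(\eta^{-1/2})$. Report an arc of $k$ points, with weight $e^\epsilon$ on the arcs containing the hash value. Lemma 2.1 gives efficiency $1-O(k^{-2})$, and the estimator (2) below applies.

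## 4 Multi-tier Hashing with Short Reports

### 4.1 A Process on Hash Prefixes

We build a martingale of densities indexed by the budget, and then turn it into a mechanism. Fix a small $\gamma>0$, and set
$$t_0=\min\{\gamma,\min L\},\quad t_1=\ln(1/\gamma),\quad K(t)=\frac{\min\{e^t,1/\gamma\}}{\gamma},\quad D(t)=\lceil\log_2(e^tK(t))\rceil .$$
The seed is a pairwise independent, uniform hash function $h:[d]\to\{0,1\}^{D(\max L)}$. A *cell* of depth $j$ is the set of strings with a given $j$-bit prefix.

The state at budget $t$ is a weight $w_t$ and a union $S_t$ of $k_t$ cells of depth $D(t)$. With $f_t=|S_t|$, it represents the density
$$\pi_t=1-w_t+w_t1_{S_t}/f_t .\tag{1}$$
Its largest and smallest values have ratio at most $e^t$ exactly when $w_t\le\omega(t,f_t)$. We use three operators.

- **Split.** Whenever $D(t)$ increases, regard each cell as its two children.
- **Delete.** Remove a uniformly random cell from $S_t$.
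- **Shift.** XOR all of $S_t$ with one uniformly random string.

Delete reverses the Expansion operator of [1], and Shift plays the role of a reversed Rescale. Nested hash ranges also appear in [1, Appendix G].

The process starts at $t_0$ with a uniformly random cell of depth one, split down to depth $D(t_0)$. It has two phases.

1. *Feedback, for $t_0\le t\le t_1$.* Keep $w_t=\omega(t,f_t)$. Let $Y_t=w_t/w^*(t)-1$ and $\dot w=\partial_t\omega(t,f_t)$. While $Y_t>0$, Delete at rate $\dot w/(w_t-w')$, where $w'=\omega(t,f_t(1-1/k_t))$. While $Y_t\le0$, Shift at rate $\dot w/w_t$.
2. *Fixed weight, for $t>t_1$.* Keep $w_t=w=w_{t_1}$. Delete as needed to maintain $k_t=\lceil2^{D(t)}\phi_t\rceil$, where $\phi_t=w/((1-w)(e^t-1))$.

The second rule is feasible because $\phi_t$ decreases and the grid only becomes finer. Write $\mathbb P$ for the law of the process.

**Lemma 4.1 (Accuracy of the process).** Under $\mathbb P$, $\pi_t$ is a martingale with $\mathbb E\pi_t\equiv1$. It satisfies $\max\pi_t\le e^t\min\pi_t$ and $\mathbb E\|\pi_t-1\|_2^2\ge(1-O(\gamma^2))\chi^*(t)$.

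Listing the cells separately would cost $k_tD(t)$ bits. Their common ancestry removes most of this cost.

**Lemma 4.2 (Length of the state).** For each $t$, there is a fixed set of $e^t2^{O(\Psi(t,\gamma^2))}$ states that contains $(S_t,w_t)$ with probability $1-O(\gamma^2)$.

### 4.2 The Mechanism

On input $x$, sample one trajectory from the probability law $\pi_{\max L}(h(x))\,d\mathbb P$. Equivalently, weight the initial state by $\pi_{t_0}(h(x))$ and each transition $\pi\to\pi'$ by $\pi'(h(x))/\pi(h(x))$.

Analyst $t$ receives $r_t=(S_t,w_t)$ if this state lies in the set of Lemma 4.2, and $r_t=\bot$ otherwise. The estimate is
$$\hat x_v=\frac{\pi_t(h(v))-1}{\chi}\,1[r_t\ne\bot],\qquad \chi=\mathbb E_{\mathbb P}\big[\|\pi_t-1\|_2^2;\ r_t\neq\bot\big].\tag{2}$$

**Theorem 4.3 (Guarantees of the mechanism).** Let $\eta,\epsilon,d$ be as in Theorem 3.4, let $L\subset(0,\epsilon]$, and take $\gamma=c\sqrt\eta$ for a small absolute $c$. The mechanism is collusion-resistant and has a $(1+\eta)$-utility match. Its report at budget $t$ takes $t\log_2e+O(\Psi(t,\eta))$ bits. If long states are sent in place of $\bot$, it has the advanced property, and each report exceeds that length with probability at most $\eta$.

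Appendix B proves the three statements of this section.

## 5 Lower Bounds

Throughout this section the mechanism is collusion-resistant, every report has efficiency at least $1-\eta$, and $\eta$ is below a small absolute constant. Let $r$ be the report at the top budget $\epsilon$, and let $M$ be the number of values it can take.

Draw the input uniformly. Let $\mathcal F_t$ be generated by $W$ and all reports with budget at most $t$. Let $\pi_t$ be the posterior density given $\mathcal F_t$, and $\bar\pi$ the posterior density given only $(W,r)$.

Then $\pi_t$ is a martingale, and collusion resistance gives $\max\pi_t\le e^t\min\pi_t$. We attach the subscript $t$ to the quantities of Section 2.2. Since $\lambda_t$ is a minimum of martingales, $w_t$ is a submartingale. By Jensen's inequality, $\mathbb E\|\pi_t-1\|_2^2\ge(1-\eta)\chi^*(t)$. Lemma 2.1 and orthogonality now give
$$\mathbb E(w_t-w^*(t))^2\le\frac\eta4,\qquad \mathbb E\sigma_t\le\frac\eta4,\qquad \sigma_t\le\frac14,\qquad \mathbb E\|\pi_\epsilon-\bar\pi\|_2^2\le\eta e^\epsilon .\tag{3}$$

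### 5.1 Each Tier Adds to the Length

Near-optimality forces the posterior to move in many small steps. A sum of $m$ such steps correlates with any fixed function only with probability $e^{-\Omega(m)}$. Yet it must correlate with one of the $M$ possible values of $\bar\pi$.

**Theorem 5.1 (Linear cost in the number of tiers).** There is an absolute $c>0$ with the following property. Let $\epsilon\ge1$, $\delta=\eta+\sqrt\eta\,e^{-\epsilon}$ and $1\le m\le c/\delta$. For $L=\{\epsilon-j/(2m):0\le j\le m\}$, we have $\log_2M\ge cm$.

The proof is in Appendix C.

### 5.2 Large Budgets

For large $\epsilon$, the top report also records a great deal about choices made at much smaller budgets.

**Theorem 5.2 (Logarithmic accumulation).** Let $\epsilon\ge t_\eta+1$ and $n=\lfloor\min\{\epsilon-t_\eta,\eta^{-1/2}\}\rfloor$. Let $L$ be the grid on $[\epsilon-n,\epsilon]$ with spacing $1/\lceil1/\eta\rceil$. Then $\ln M\ge\epsilon+\Omega(\eta^{-1}\ln(n+1))$.

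The main step shows that the posterior mass of a set changes slowly. Write $S_t=\{z_t\ge1/2\}$ for the set of likely inputs.

**Lemma 5.3 (Slow drift).** In the setting of Theorem 5.2, let $s\in[n]$ and $t=\epsilon-s$. There is an event $G$ of probability at least $0.99$ such that, for every $\mathcal F_t$-measurable $A\subseteq S_t$,
$$\Pr\big[G,\ \pi_\epsilon(A)-\pi_t(A)\ge0.1\ \big|\ \mathcal F_t\big]\le e^{-c/(\eta s)},$$
where $c>0$ is absolute.

The set $S_t\cap S_{t+1}$ does gain constant mass between $t$ and $\epsilon$. So $r$ carries $\Omega(1/(\eta s))$ bits about the reports with budgets in $(t,t+1]$, and summing over $s$ gives the logarithm. Appendix D has both proofs.

### 5.3 Consequences

**Proof of Theorem 3.4.** The upper bound is Theorem 4.3. For the lower bound, Lemma 2.2 gives efficiency $1-\eta'$ with $\eta'=5\eta$. If $\epsilon\ge t_{\eta'}+1$, apply Theorem 5.2. Otherwise, Theorem 5.1 with $m=\lfloor c/\delta\rfloor$ gives $\log_2M=\Omega(e^\epsilon/\sqrt\eta)=\Omega(\Psi)$, and this dominates $\epsilon\log_2e$ for small $\eta$. ∎

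**Corollary 5.4.** Fix $\epsilon\ge1$ and let $d\to\infty$. Over worst-case lists in $(0,\epsilon]$, with constants depending on $\epsilon$:

1. $\Theta(\sqrt d)$ bits are necessary and sufficient for a $(1+10e^\epsilon/d)$-utility match.
2. Reports of $O(\log d)$ bits force a factor of $1+\Omega(1/\log^2d)$.
3. A factor of $1+O(1/d^2)$ requires $\Omega(d)$ bits.

These follow from Theorem 3.4 with $\eta$ of order $1/d$, $1/\log^2d$ and $1/d^2$, respectively.

## 6 Related Works

**Communication-efficient LDP.** Local hashing [4] gives short reports with shared randomness. Feldman and Talwar [5] compress randomizers with pseudorandom generators. Shah et al. [6] compress the Subset mechanism to $O(\epsilon)$ bits, and Pan [7] attains the exact single-tier optimum with $\log_2(d(d-1)/2+1)$ bits. These works treat one budget. Our lower bounds show that such guarantees cannot hold at all tiers under collusion resistance.

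**Multi-tier release.** Coordinated release has been studied for random perturbation [8], for Laplace noise [9], and for a wider class of additive noise [10]. Girgis et al. [11] study the randomness needed to give analysts keyed access to one report. The closest work is [1], which supplies the model and the two mechanisms above. We know of no earlier lower bound on report length that arises from collusion resistance.

**Techniques.** Lemma 4.2 is a discrete version of the total branch length estimate for Kingman's coalescent [12]. The potential in Lemma 5.3 was suggested by move-to-front analysis [13], and its exponential supermartingale is of the kind used by Delyon [14]. The proof of Theorem 5.2 uses information densities in the manner of [15].

## 7 Conclusion

We found the optimal report length for nearly lossless, unbiased multi-tier count queries over large domains with public randomness, up to a constant factor in the overhead. At fixed budgets, the reports of the multi-tier Subset mechanism can be shortened from $\Theta(d)$ to $\Theta(\sqrt d)$ bits while keeping a factor of $1+O(1/d)$. No collusion-resistant mechanism in this model does better on all lists.

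## A Proofs of Lemmas 2.1 and 2.2

**Lemma 2.1.** Expanding $\langle\pi-\lambda,\rho\lambda-\pi\rangle=g^2\langle z,1-z\rangle$ gives
$$\|\pi-1\|_2^2=w(\rho-1-\rho w)-g^2\langle z,1-z\rangle .$$
The first term equals $\chi^*-\rho(w-w^*)^2$. Divide by $\chi^*=\rho w^{*2}$. ∎

**Lemma 2.2.** Let $X$ be uniform, $u=(1/d,\dots,1/d)$ and $\chi=\mathbb E\|\pi-1\|_2^2$. In this proof only, $\cdot$ and $|\cdot|$ are Euclidean. For an unbiased $\hat x$,
$$1-1/d=\mathbb E(\hat x-u)\cdot(e_X-u)=\mathbb E(\hat x-u)\cdot(\pi/d-u),$$
and $\mathbb E|\pi/d-u|^2=\chi/d$. By Cauchy–Schwarz,
$$\mathbb E|\hat x-e_X|^2=\mathbb E|\hat x-u|^2-\frac{d-1}d\ \ge\ \frac{(d-1)^2}{d\chi}-\frac{d-1}d .\tag{4}$$
The first claim follows from $\chi\le\chi^*\le\rho$.

The Subset posterior has the form (1) with $f=k/d$ and $w=\omega(t,f)$. So its value of $\chi$ is $\chi_k=(\rho-1)^2k(d-k)/(k\rho+d-k)^2$. Substitution shows that $V(t,k)$ equals the right side of (4) at $\chi_k$. The assumed error bound therefore gives $\chi\ge\chi_k/(1+\eta)$ for every $k$.

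Take $k=\lceil d/(\rho+1)\rceil$. The function $\omega(t,\cdot)$ is increasing and concave, vanishes at $0$, and equals $w^*$ at $1/(\rho+1)$. Hence $1\le w/w^*\le1+(\rho+1)/d\le1+2\sqrt\eta$. Lemma 2.1 gives $\chi_k\ge(1-4\eta)\chi^*$, and so $\chi\ge(1-5\eta)\chi^*$. ∎

## B Proofs for Section 4

### B.1 Proof of Lemma 4.1

The ratio bound holds by construction, and $\mathbb E\pi_{t_0}\equiv1$ by symmetry.

**Martingale property.** Write $\pi_t-1=w_t\psi_t$ with $\psi_t=1_{S_t}/f_t-1$. Split leaves $\psi$ unchanged, Delete preserves its expectation, and Shift makes its expectation zero. In phase 1, the drift between jumps is $\dot w\psi$. The expected jump is $-(w-w')\psi$ for Delete and $-w\psi$ for Shift, so the chosen rates cancel the drift. In phase 2, $w$ is constant.

**Phase 1.** Here $\sigma=0$, so the deficit in Lemma 2.1 is $Y^2$, and $|Y|\le1$. We have
$$\dot w=\frac{w(1-w)\rho}{\rho-1},\qquad \frac{\dot w^*}{w^*}=\frac1{\rho-1},\qquad 1-w\ge\frac1\rho .$$
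Thus $Y$ is nondecreasing between deletions.

When $Y>0$, we have $f>1/(\rho+1)$, and so $k\ge K/2=\rho/(2\gamma)$. Concavity gives $w'\ge w(1-1/k)$. A deletion therefore lowers $Y$ by some $J\le4\gamma/\rho$ and leaves $Y\ge-2\gamma$. Initially $Y=\tanh(t_0/2)\in(0,\gamma]$, so $Y\ge-2\gamma$ throughout.

Put $\theta=1/(4\gamma)$ and $\varphi(y)=e^{\theta y_+}-\theta y_+$. This function is $C^1$. When $Y>0$, the drift of $Y$, including its expected jumps, is $-(1+Y)/(\rho-1)$. The jump rate times $J$ is $\dot w/w^*\le(1+Y)\rho/(\rho-1)$. By Taylor's theorem and $\theta J\rho\le1$, the generator $\mathcal L$ satisfies
$$\mathcal L\varphi\le\frac{\theta(1+Y)}{\rho-1}\Big(-(e^{\theta Y}-1)+\tfrac12e^{\theta Y}\Big)\le\frac{\theta}{\rho-1}\Big(2-\frac{\varphi(Y)}2\Big).$$
When $Y\le0$, we have $\mathcal L\varphi=0$ and $\varphi=1$, so the last bound also holds. Since $\varphi(Y_{t_0})\le4$, it follows that $\mathbb E\varphi(Y_t)\le4$ for all $t\le t_1$. Using $\varphi(y)\ge1+\theta^2y_+^2/2$ and $\varphi(y)\ge e^{\theta y}/2$, we obtain
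$$\mathbb EY_t^2\le100\gamma^2,\qquad \mathbb P(Y_t>1/2)\le8e^{-1/(8\gamma)}.\tag{5}$$

**Phase 2.** Since $Y_{t_1}\ge-2\gamma$, we have $w\ge1/3$. Hence $2^{D(t)}\phi_t\ge1/(2\gamma^2)$ and $f_t\le(1+2\gamma^2)\phi_t$. Therefore
$$\|\pi_t-1\|_2^2=w^2(1/f_t-1)\ge w^2(1/\phi_t-1)-2\gamma^2w^2/\phi_t .$$
The first term is $\chi^*(t)\big(1-(w/w^*(t)-1)^2\big)$, and $w^2/\phi_t\le\rho/4=O(\chi^*(t))$. Finally $w/w^*(t)-1=Y_{t_1}+O(\gamma)$, so (5) completes the proof. ∎

### B.2 Proof of Lemma 4.2

Let $D=D(t)$, let $n_j$ count the distinct $j$-bit prefixes of $S_t$, and put $\Lambda=\sum_{j\le D}(n_j-1)$.

**Counting.** At most $2^{D+1}9^{\Lambda_0}$ sets have $\Lambda\le\Lambda_0$. Indeed, suppose $n_j>1$ on exactly the last $H\le\Lambda_0$ levels. The common prefix has $2^{D-H}$ choices. From there down, the prefix tree has at most $H+\Lambda\le2\Lambda_0$ internal nodes, each with three choices of children.

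The weight is determined by $S_t$ in phase 1 and by $k_{t_1}\le2\gamma^{-3}$ in phase 2. Also $2^D\le2e^tK(t)$. It thus suffices to show that $\Lambda=O(\Psi(t,\gamma^2))$ with probability $1-O(\gamma^2)$.

**Levels created in phase 1.** Let $t'=\min\{t,t_1\}$. Levels $j\le D(t_0)$ contribute $O(1/\gamma)$ in total. For each $j$ with $D(t_0)<j\le D(t')$, fix a time $u_j\le t'$ with $D(u_j)=j$. No operator increases the number of $j$-bit prefixes, so $n_j\le k_{u_j}$.

By (5), with probability $1-O(\gamma^2)$ we have $Y\le1/2$ at $t'$ and at all these $O(\log(1/\gamma))$ times. At such a time, $w\le\frac34(\rho-1)/\rho$, and so $f\le3/\rho$. Thus
$$k_{u_j}\le6K(u_j)\le6\sqrt{2^j/\gamma}.$$
This geometric series sums to $O(K(t))$.

**Levels created in phase 2.** Suppose there are $s=D-D(t_1)\ge1$ such levels. Then $s\le(t-t_1)\log_2e+1$. Condition on a phase 1 trajectory with $Y_{t_1}\le1/2$. All later cell counts are then deterministic and at most $k:=7/\gamma^2$.

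Let $\kappa_j\le k$ be the number of depth-$j$ cells at the moment they split. The later evolution is symmetric in their $2\kappa_j$ children. So, given $n_{j+1},\dots,n_D$, the children with descendants in $S_t$ form a uniformly random subset of size $n_{j+1}$. The difference $C_j=n_{j+1}-n_j$ counts the sibling pairs in this subset. Its conditional mean is
$$\frac{n_{j+1}(n_{j+1}-1)}{2(2\kappa_j-1)}\ge\frac{n_{j+1}(n_{j+1}-1)}{4k}.$$

The membership indicators of a uniform subset of fixed size are negatively associated, as are increasing functions of disjoint groups of them [16]. Hence, conditionally, $\mathbb Ee^{-\vartheta C_j}\le\exp(-\vartheta\,\mathbb EC_j/2)$ for $0\le\vartheta\le1$. Put $N=\lceil k/s\rceil$. Take $\vartheta=N/n_{j+1}$ on the levels with $n_{j+1}\ge N$, and multiply in order of decreasing $j$:
$$\mathbb E\exp\sum_{j:\,n_{j+1}\ge N}\Big(\frac{N(n_{j+1}-1)}{8k}-\frac{NC_j}{n_{j+1}}\Big)\le1 .$$
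On these levels, $\sum C_j/n_{j+1}\le\sum\ln(n_{j+1}/n_j)\le\ln(2k/N)$, because $n_j\ge n_{j+1}/2$. By Markov's inequality, with probability at least $1-1/k$ they contribute at most
$$8k\Big(\ln\frac{2k}N+\frac{\ln k}N\Big)=O\big(k\ln(e+\min\{s,k\})\big)$$
to $\Lambda$. For the term $(\ln k)/N$, treat $s\ge\sqrt k$ and $s<\sqrt k$ separately. The remaining levels contribute at most $(N-1)s\le k$. ∎

### B.3 Proof of Theorem 4.3

By the martingale property, the trajectory up to $t$ has density $\pi_t(h(x))$ with respect to $\mathbb P$. This varies by a factor of at most $e^t$ between inputs, which proves collusion resistance. The density depends on the trajectory only through $(S_t,w_t)$. So that state is sufficient given $h$, which proves the advanced property when states are always sent.

Since $h(x)$ is uniform, the trajectory has marginal law $\mathbb P$ for every $x$. The claims about length follow from Lemma 4.2. Since $\|\pi_t-1\|_2^2\le\chi^*(t)$ always, Lemmas 4.1 and 4.2 give $\chi\ge(1-\eta/4)\chi^*(t)$ when $c$ is small.

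For $v\ne x$, the value $h(v)$ is uniform and independent of the trajectory. Thus $\mathbb E\hat x_v=0$ and $\mathbb E\hat x_v^2=1/\chi$. For $v=x$, the value $h(x)$ has density $\pi_t\le\rho$ given the trajectory. Thus $\mathbb E\hat x_x=1$ and $\mathbb E\hat x_x^2\le\rho/\chi$. The MSE is at most $(d+\rho)/\chi$. By Lemma 2.2, its ratio to $V^*(t)$ is at most
$$\frac{1+\eta/10}{(1-\eta/5)(1-\eta/4)}\le1+\eta .\qquad∎$$

## C Proof of Theorem 5.1

Assume $m\delta\le c_0$, where the small constant $c_0$ is fixed in Step 2. We may assume that $m$ exceeds a large constant, since $M\ge2$. Put $R=e^\epsilon$ and $\tau=1/(2m)$. Index the budgets $\epsilon-1/2+j\tau$ by $j=0,\dots,m$. Write $\Delta$ for the increment from $j$ to $j+1$, and $\Delta_j=\pi_{j+1}-\pi_j$.

**Step 1: the weight rarely moves much.** Let $y_j=w_j-w_j^*$, $a=10\sqrt\eta$ and $U_j=(y_j+a)_+$. By (3), $\mathbb EU_j^2=O(\eta)$. Since $w_j$ is a submartingale, $\mathbb E[\Delta U\mid\mathcal F_j]\ge-\Delta w^*$. Using $(\Delta U)^2=\Delta(U^2)-2U_j\Delta U$, we get
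$$\sum_j\mathbb E(\Delta U)^2\le\mathbb EU_m^2+2(w_m^*-w_0^*)\max_j\mathbb EU_j=O(\delta).$$
So at least half of the steps have $\mathbb E(\Delta U)^2=O(c_0\tau^2)$. Fix such a step. By (3) and Markov's inequality, with probability at least $0.9$,
$$|y_j|,|y_{j+1}|\le a,\qquad |\Delta y|=O(\sqrt{c_0}\,\tau),\qquad \sigma_j,\sigma_{j+1}=O(c_0\tau).\tag{6}$$

**Step 2: the posterior takes a small but nonzero step.** Work on the event (6). We have $\langle z,1\rangle=w/((1-w)(e^t-1))=\Theta(1/R)$. Regard its logarithm as a function of $t\ge1/2$ and $y=w-w^*(t)$. The $y$-derivative is $O(1)$, and the $t$-derivative is $-e^t/(e^t+1)+O(|y|)\le-1/2$. For small $c_0$, this gives
$$\|\Delta z\|_1\ge\langle z_j,1\rangle-\langle z_{j+1},1\rangle=\Omega(\tau/R).$$

For $z,z'\in[0,1]$ we have $(z-z')^2\ge|z-z'|-z(1-z)-z'(1-z')$. At both ends of the step, $\langle z,1-z\rangle=O(c_0\tau/R)$. We now fix $c_0$ small enough that $\|\Delta z\|_2^2\ge\frac12\|\Delta z\|_1$.

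Next, $\Delta_j=g_j\Delta z+(\Delta\lambda+z_{j+1}\Delta g)$, where $g_j=\Theta(R)$, $|\Delta\lambda|=O(\tau)$ and $|\Delta g|=O(R\tau)$. The bracket has $L^1$ norm $O(\tau)$ and $L^2$ norm $O(\sqrt R\,\tau)$. Since $\tau$ is small,
$$\|\Delta_j\|_2^2=\Omega(R^2\|\Delta z\|_1)=\Omega(R\tau),\qquad \|\Delta_j\|_1=O(R\|\Delta z\|_1)=O(\|\Delta_j\|_2^2/R).$$

On the other hand, unconditionally,
$$\mathbb E\|\Delta_j\|_2^2\le\chi^*_{j+1}-(1-\eta)\chi^*_j=O(R\tau).$$
Let $E_j=\{\|\Delta_j\|_1\le C\tau\}$ for a large absolute $C$. By Markov's inequality, with probability at least $0.8$ both $E_j$ and $\|\Delta_j\|_2^2=\Omega(R\tau)$ hold.

**Step 3: counting.** Define
$$Z=\sum_j\big(\Delta_j1_{E_j}-\mathbb E[\Delta_j1_{E_j}\mid\mathcal F_j]\big).$$
Orthogonality of martingale differences gives $\mathbb E\|Z\|_2^2\le R$ and
$$\mathbb E\langle Z,\pi_\epsilon\rangle=\sum_j\mathbb E[\|\Delta_j\|_2^2;E_j]=\Omega(R).$$
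By (3) and Cauchy–Schwarz, replacing $\pi_\epsilon$ with $\bar\pi$ changes this by at most $\sqrt\eta\,R$. So $\mathbb E\langle Z,\bar\pi\rangle=\Omega(R)$.

Given $W$, the density $\bar\pi$ is one of $M$ fixed functions $\phi$ with values in $[0,R]$. Each $\langle Z,\phi\rangle$ is a sum of $m$ martingale differences bounded by $2C\tau R$. The Azuma–Hoeffding bound and the maximal inequality for sub-Gaussian variables give
$$\mathbb E\langle Z,\bar\pi\rangle\le2C\tau R\sqrt{2m\ln M}.$$
Hence $\ln M=\Omega(1/(m\tau^2))=\Omega(m)$. ∎

## D Proofs of Lemma 5.3 and Theorem 5.2

Put $\gamma=\sqrt\eta$, and let $\tau\le\eta$ be the grid spacing. Every $u\in L$ has $e^{-u}\le\gamma$. By (3), $\mathbb E(w_u-1/2)^2\le\eta$, and so $\Pr[\lambda_u<1/4]\le16\eta$.

### D.1 Basic Estimates

We always have $g_u|S_u|\le2\|\mu_u\|_1\le2$. Since $|z-1_S|\le2z(1-z)$ pointwise, on the event $\lambda_u\ge1/4$ we have
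$$\|\mu_u-g_u1_{S_u}\|_1\le8\sigma_u,\qquad \mu_u(S_u^c)\le8\sigma_u,\qquad |S_u|\le9e^{-u}\le9\gamma .\tag{7}$$
Thus $\mathbb E\pi_\epsilon(S_u)=\mathbb E\pi_u(S_u)\ge1/2-O(\gamma)$. Also $\pi_\epsilon(S_u)\le w_\epsilon+|S_u|$. Together these give
$$\mathbb E\big(\pi_\epsilon(S_u)-1/2\big)_+^2=O(\eta),\qquad \mathbb E\big|\pi_\epsilon(S_u)-1/2\big|=O(\gamma).\tag{8}$$
We also have
$$\mathbb E\|\pi_\epsilon-\bar\pi\|_1=O(\gamma).\tag{9}$$
To see this, note that the norm is twice the mass of the positive part. On $S_\epsilon$, use Cauchy–Schwarz with (3) and (7). Off $S_\epsilon$, use (7) and $\pi_\epsilon-\bar\pi\le\mu_\epsilon+\lambda_\epsilon-\mathbb E[\lambda_\epsilon\mid W,r]$.

### D.2 Proof of Lemma 5.3

Write $B=S_t$. We show that, along suitable stopping times, the squared $L^1$ increments of $\pi1_B$ have expected sum $O(\eta s)$.

**Step 1: stopping times.** Let $u_0=t$. Let $u_j$ be the first grid point $u>u_{j-1}$ with $\sigma_u\le u-u_{j-1}$, or $\epsilon$ if there is none. A subscript $j$ now means time $u_j$, and $\Delta$ is the increment from $j-1$ to $j$. Sums run over the steps $j\ge1$ with $u_{j-1}<\epsilon$.

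Put $\ell_j=u_j-u_{j-1}$. Since $\sigma\le1/4$, we have $\ell_j\le1$. The grid points strictly inside step $j$ have $\sigma_u>u-u_{j-1}$, so $\tau\sum_u\sigma_u\ge\ell_j(\ell_j-\tau)/2$ over those points. By (3),
$$\mathbb E\sum_j\ell_j^2\le2\eta s .$$
Moreover $\sigma_j\le\ell_j$ unless $u_j\in\{t,\epsilon\}$, and $\mathbb E\sigma_t^2+\mathbb E\sigma_\epsilon^2\le\eta$.

Let $a=C_0\gamma\le1/4$. Let $J$ be the first $j\ge0$ with $|w_j-1/2|>a$ or $|\pi_j(B)-1/2|>a$, and $J=\infty$ if there is none. Both processes are submartingales, and their mean absolute deviation from $1/2$ is $O(\gamma)$ at all grid times, by (8). Doob's inequality $a\Pr[\max|X_u|\ge a]\le3\max\mathbb E|X_u|$ gives $\Pr[J<\infty]\le10^{-4}$ for a large absolute $C_0$.

The processes $(w-1/2+a)_+$ and $(\pi(B)-1/2+a)_+$ are nonnegative submartingales. Their terminal second moments are $O(\eta)$, by (8). For such a process, the expected sum of squared increments is at most the terminal second moment. Before $J$, their increments equal those of $w$ and $\pi(B)$. Hence
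$$\xi_j:=\ell_j+\sigma_{j-1}+\sigma_j+|\Delta w|+|\Delta\pi(B)|\qquad\text{satisfies}\qquad\mathbb E\sum_{j<J}\xi_j^2=O(\eta s).\tag{10}$$

**Step 2: entries and exits.** Let $A_j=B\cap S_j$, and define
$$N_j=g_j|A_j\setminus A_{j-1}|,\qquad Q_j=g_j|A_{j-1}\setminus A_j|,\qquad \Delta_j=(\pi_j-\pi_{j-1})1_B .$$
For $1\le j<J$, the relevant values of $\lambda$ lie in $[1/4,3/4]$, and $g_j/g_{j-1}=1+O(\xi_j)$. By (7), $\Delta_j$ is within $O(\xi_j)$ of $g_j(1_{A_j}-1_{A_{j-1}})$ in $L^1$. Taking means, and then norms, gives
$$Q_j=N_j+O(\xi_j),\qquad \|\Delta_j\|_1\le2N_j+O(\xi_j).\tag{11}$$

**Step 3: large re-entries are rare.** Give each point an age by setting $\alpha_0=0$ and
$$\alpha_j=\min\{1,\ \alpha_{j-1}+\ell_j+Q_j\}\,1_{B\setminus A_j}.$$
Define the potential $\Phi_j=\langle\alpha_j,\mu_j\rangle\ge0$, so that $\Phi_0=0$.

Fix $1\le j<J$ and $0<v<1$. Since $A_0=B$, a point of $B\setminus A_{j-1}$ with $\alpha_{j-1}\le v$ last exited at a step $i$ with $\sum_{i'=i}^{j-1}(\ell_{i'}+Q_{i'})\le v$. For each such step, $u_j-u_i\le2$, and so $g_j\le C_1g_i$ with $C_1=6e^2$. These points therefore have total measure at most $\sum_iQ_i/g_i\le C_1v/g_j$.

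If $N_j>0$, take $v=N_j/(2C_1)$, which is below $1$ because $N_j\le2$. At least half of the entering set $A_j\setminus A_{j-1}$ then has $\alpha_{j-1}>v$, and $\mu_j\ge g_j/2$ on that set. Thus
$$\langle\alpha_{j-1}1_{A_j},\mu_j\rangle\ge N_j^2/(8C_1).$$
Since $\mu_j(B\setminus A_j)\le8\sigma_j$, we obtain
$$\Phi_j\le\langle\alpha_{j-1},\mu_j\rangle-\frac{N_j^2}{8C_1}+8\sigma_j(\ell_j+Q_j).\tag{12}$$

Because $\mu=\pi-1+w$ and $\pi$ is a martingale,
$$\mathbb E[\langle\alpha_{j-1},\mu_j\rangle\mid\mathcal F_{j-1}]=\Phi_{j-1}+\langle\alpha_{j-1},1\rangle\,\mathbb E[\Delta w\mid\mathcal F_{j-1}].$$
On $\{J>0\}$ we have $\langle\alpha_{j-1},1\rangle\le|B|\le9\gamma$. The conditional means of $\Delta w$ are nonnegative, with expected sum $\mathbb E(w_\epsilon-w_t)\le2\gamma$.

Multiply (12) by $1[j<J]$. In its nonnegative first term, enlarge this indicator to $1[j-1<J]$. Taking expectations, telescoping, and using (11) gives
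$$\frac1{8C_1}\mathbb E\sum_{j<J}N_j^2\le18\eta+O\Big(\mathbb E\sum_{j<J}\xi_j(\xi_j+N_j)\Big).$$
By the AM–GM inequality and (10), $\mathbb E\sum_{j<J}N_j^2=O(\eta s)$. Put $v_j=\|\Delta_j\|_1^21[j<J]$. Then (11) yields $\mathbb E\sum_jv_j=O(\eta s)$.

**Step 4: concentration.** Let $p_j=\Pr[J=j\mid\mathcal F_{j-1}]$. Define
$$G=\Big\{J=\infty,\quad \sum_jp_j\le\tfrac1{20},\quad \sum_j\big(v_j+\mathbb E[v_j\mid\mathcal F_{j-1}]\big)\le C_2\eta s\Big\}.$$
For a large absolute $C_2$, Markov's inequality gives $\Pr[G]\ge0.99$. This event does not depend on $A$.

For $A\subseteq B$, put $X_j=(\pi_j(A)-\pi_{j-1}(A))1[j<J]$. Then $X_j^2\le v_j$. Since $\pi(A)$ is a martingale in $[0,1]$, we also have $\mathbb E[X_j\mid\mathcal F_{j-1}]\le p_j$. The inequality $e^{x-x^2/2}\le1+x+x^2/2$ holds for all real $x$. So, for $\theta>0$,
$$\mathbb E\Big[\exp\sum_j\Big(\theta X_j-\theta p_j-\frac{\theta^2}2\big(v_j+\mathbb E[v_j\mid\mathcal F_{j-1}]\big)\Big)\ \Big|\ \mathcal F_t\Big]\le1 .$$
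On $G\cap\{\pi_\epsilon(A)-\pi_t(A)\ge0.1\}$, the exponent is at least $\theta/20-\theta^2C_2\eta s/2$. Choosing $\theta=1/(20C_2\eta s)$ proves the lemma with $c=1/(800C_2)$. ∎

### D.3 Proof of Theorem 5.2

Let $q(y)=\Pr[r=y\mid W]$ and $q_u(y)=\Pr[r=y\mid\mathcal F_u]$. Let $\bar\pi_y$ be the posterior density given $W$ and $r=y$. Since $q_\epsilon(r)=1$,
$$\ln\frac1{q(r)}=\iota_*+\sum_{s=1}^n\iota_s,\qquad \iota_*=\ln\frac{q_{\epsilon-n}(r)}{q(r)},\qquad \iota_s=\ln\frac{q_{\epsilon-s+1}(r)}{q_{\epsilon-s}(r)}.\tag{13}$$
Below, $o(1)$ tends to zero with $\eta$, uniformly in $s$, $\epsilon$, $d$ and the mechanism.

**One unit of budget.** Fix $s$, and put $t=\epsilon-s$ and $\kappa_s=c/(\eta s)\ge c/\gamma$. Take $G$ from Lemma 5.3, and let $G'=G\cap\{\|\pi_\epsilon-\bar\pi\|_1\le0.1\}$. By (9), $\Pr[G']\ge0.98$.

Call $y$ *typical* if $\Pr[G',r=y\mid\mathcal F_t]\ge q_t(y)/2$. Any other $y$ has $q_t(y)\le2\Pr[(G')^c,r=y\mid\mathcal F_t]$, so $r$ is typical with probability at least $0.96$.

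For $A\subseteq S_t$ with $\pi_t(A)\le0.2$, let $\mathcal Y(A)$ be the set of typical $y$ with $\bar\pi_y(A)\ge0.4$. For all other $A$, let $\mathcal Y(A)=\emptyset$. On $G'$, the inequality $\bar\pi(A)\ge0.4$ implies $\pi_\epsilon(A)\ge0.3$. So Lemma 5.3 gives, simultaneously for the finitely many sets $A$,
$$q_t(\mathcal Y(A))\le2e^{-\kappa_s}.\tag{14}$$

Now take $A^*=S_t\cap S_{t+1}$, which is $\mathcal F_{t+1}$-measurable. The following estimates hold with probability $1-o(1)$.

- By (3) and (7), $\lambda_t=1/2+o(1)$ and $e^{t+1}|S_{t+1}|=1+o(1)$. Hence $\pi_t(A^*)\le e^t\lambda_t|S_{t+1}|=1/(2e)+o(1)\le0.2$.
- By (7) and (8), the measure $\mu_\epsilon$ gives mass $1/2+o(1)$ to each of $S_t$ and $S_{t+1}$. Its total mass is also $1/2+o(1)$. Hence $\pi_\epsilon(A^*)\ge1/2-o(1)$, and (9) gives $\bar\pi(A^*)\ge0.4$.

Thus $r\in\mathcal Y(A^*)$ with probability at least $0.95$. By (14),
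$$\Pr[r\in\mathcal Y(A^*),\ \iota_s<\kappa_s/2\mid\mathcal F_{t+1}]\le e^{\kappa_s/2}q_t(\mathcal Y(A^*))\le2e^{-\kappa_s/2}.$$
It follows that $\Pr[\iota_s<\kappa_s/2]\le0.1$.

**Summing over $s$.** Apply Markov's inequality to $\sum_s\kappa_s1[\iota_s<\kappa_s/2]$. With probability at least $0.8$,
$$\sum_s(\iota_s)_+\ge\frac14\sum_s\kappa_s\ge\frac c{4\eta}\ln(n+1).$$
Since $\mathbb Ee^{-\iota_s}\le1$, we have $\mathbb E(\iota_s)_-\le1$. So $\sum_s(\iota_s)_-\le10n$ with probability at least $0.9$.

**The initial term.** Let $t=\epsilon-n$. For every set $A$ we have $\sum_yq(y)\bar\pi_y(A)=|A|$, and therefore $q\{y:\bar\pi_y(A)\ge0.4\}\le2.5|A|$. By (7)–(9), with probability $1-o(1)$ both $|S_t|\le9e^{-t}$ and $\bar\pi(S_t)\ge0.4$. Conditioning on $\mathcal F_t$ as above gives
$$\Pr[\iota_*<t-7]\le23e^{-7}+o(1)\le0.1 .$$

Finally, $q(r)\ge1/(10M)$ with probability at least $0.9$. All four events hold together with probability at least $1/2$. On their intersection, (13) gives
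$$\ln(10M)\ge\epsilon-11n-7+\frac c{4\eta}\ln(n+1).$$
Since $n\le\eta^{-1/2}$, the theorem follows for small $\eta$. ∎

## E Discussions

**Variable-length reports.** The lower bounds also apply if the top report may exceed its length with probability at most $\eta$. Replacing long reports by $\bot$ preserves collusion resistance and lowers efficiency by at most $\eta$. Together with Theorem 4.3, this shows that the formula of Theorem 3.4 also holds under the advanced property, when each report may overflow with probability $\eta$. We do not prove the upper bound with both the advanced property and a hard length limit.

**Scope.** The seed is public, so any secret key given to an analyst counts as part of that analyst's report. We treat pure, information-theoretic LDP. The lists that force the full overhead have many closely spaced budgets. Computational privacy, the exact cost for a small number of tiers, and the leading constants remain open.
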